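# Efficiency Alone Characterizes Shapley Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost sharing games with a fixed number $n\ge2$ of players, arbitrary strategy spaces, and resource costs that are non-decreasing functions of the set of users. Earlier results on the optimality of the Shapley protocol compare it with protocols that always induce a pure Nash equilibrium, all of which are variants of the Shapley value. We compare it with *all* budget-balanced uniform protocols, and we allow mixed and correlated equilibria. For supermodular costs, and for arbitrary costs, we show that such a protocol has a finite price of stability if and only if it is a weighted Shapley protocol. For submodular, supermodular and arbitrary costs, the Shapley protocol is the unique optimal one, with price of stability $H_n$, $n$ and $nH_n$, respectively. Finally, on every class of cost functions that is closed under renaming the players, every symmetric protocol other than the Shapley protocol has a price of stability equal to its price of anarchy.

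## 1 Introduction

When selfish users share links, machines or facilities, the rule that divides the cost of each resource determines which outcomes are in equilibrium. In the congestion games of Rosenthal [18], this cost depends on the number of users and is split equally. If the users differ, the cost is a function of the *set* of users, and many divisions are reasonable. Chen, Roughgarden and Valiant [4] proposed to choose among them by the quality of the resulting equilibria. Of particular interest are *uniform* protocols, which see only the cost function of a resource and its current users.

Klimm and Schmand [13] carried out this program for set-dependent costs. They showed that the price of stability of the Shapley protocol is at most $H_n=1+\frac12+\dots+\frac1n$ for submodular costs, at most $n$ for supermodular costs, and at most $nH_n$ in general. The corresponding lower bounds for uniform protocols are $H_n$, $n$ and, for even $n$, $(n/2+1)H_{n/2}$ [4, 13]. They suggested that results of this kind give a quantitative justification of the Shapley value, complementing the axiomatic one.

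The first and the third lower bound, however, rely on *stability*, the requirement that every induced game has a pure Nash equilibrium. Gopalakrishnan, Marden and Wierman [11] showed that this requirement leaves only the generalized weighted Shapley protocols. Thus, almost every competitor is excluded by an axiom before its efficiency is examined, although it always has mixed and correlated equilibria. In this paper, we ask whether efficiency by itself singles out the Shapley value.

**Our Results.** We show that it does. Our protocols are uniform and budget-balanced. They need not be stable, linear or continuous, and shares may be negative. For every fixed $n\ge2$ we prove the following, see also Table 1.

- For supermodular costs, and for arbitrary costs, the price of stability is finite if and only if the protocol is a weighted Shapley protocol with positive weights (Theorem 7).
- For each of the three classes of costs, every other protocol has a strictly larger price of stability than the Shapley protocol (Corollary 9).
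- Let a class of cost functions be closed under renaming the players. For every symmetric protocol that differs from the Shapley protocol on this class, the price of stability equals the price of anarchy (Theorem 11).

| Cost functions | Shapley protocol | Any other protocol | Any other symmetric protocol |
|---|---|---|---|
| submodular | $H_n$ | $>H_n$ | $\ge n$ |
| supermodular | $n$ | $>n$, and $\infty$ unless weighted Shapley | $\infty$ |
| arbitrary | $nH_n$ | $>nH_n$, and $\infty$ unless weighted Shapley | $\infty$ |

*Table 1: The price of stability of budget-balanced uniform protocols, for mixed Nash or correlated equilibria. The upper bounds are from [13]. The lower bounds are Corollaries 9 and 12.*

In particular, an arbitrarily small symmetric perturbation of the Shapley protocol raises the three values to at least $n$, $\infty$ and $\infty$. For non-negative shares, the lower bounds $H_n$, $n$ and $nH_n$ remain valid if the protocol knows the identities and cost functions of all resources (Corollary 10). The bound of order $nH_n$ in [13] did not allow such a dependence.

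All these results follow from a converse to the potential function method (Theorem 5): a bound on the price of stability forces a linear inequality on all sequences of unilateral moves. The games behind our lower bounds are dominance solvable, so their only correlated equilibrium is a pure Nash equilibrium. Unlike the instances in [4, 13], they need not be network games, and their number of strategies depends on the protocol. The first and the third result above fail for coarse correlated equilibria (Proposition 3).

**Related Work.** Anshelevich et al. [2] bounded the price of stability through the minimum of a potential function and obtained $H_n$ for constant costs. Roughgarden and Schrijvers [20] proved this bound for submodular costs independently of [13]. Kollias and Roughgarden [14] applied the potential of Hart and Mas-Colell [12] to weighted congestion games. For such games with convex costs, Gkatzelis, Kollias and Roughgarden [10] showed that the Shapley value minimizes the price of anarchy among stable protocols. Von Falkenhausen and Harks [9] designed optimal stable protocols for matroid games. Protocols that know the resources but not the demands were studied in [7, 8].

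Closest to our characterization is the one in [11]. It derives the Shapley family from the existence of pure equilibria, whereas we derive it from a bound on their cost, or on the cost of mixed or correlated equilibria. Our proofs do not use [11]. Closest to our lower bounds is the work of Christodoulou et al. [6] on one particular protocol without a potential, proportional sharing in weighted congestion games of degree $d$. Their dominance solvable games have a growing number of players and come within a factor of roughly $2^{d+1}$ of the price of anarchy. For unweighted polynomial congestion games, the potential minimum gives the exact price of stability [5].

We use the balanced contributions property of Myerson [16] and the four-cycles of Monderer and Shapley [15]. Our duality argument is an analogue of those known for the price of anarchy [3, 17, 19]. Cutting an outcome into many small pieces to obtain dominance solvability is an idea familiar from Abreu and Matsushima [1].

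## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $S-i$ for $S\setminus\{i\}$. A *cost function* is a non-decreasing function $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. It is *submodular* if $f(S)-f(S-i)$ is non-increasing in $S\ni i$ for every $i$, and *supermodular* if this difference is non-decreasing. Three anonymous cost functions will be important:
$$
f_{\rm con}(S)=\min\{|S|,1\},\qquad f_{\rm lin}(S)=|S|,\qquad f_{\rm all}(S)=\begin{cases}1&\text{if }S=N,\\0&\text{otherwise.}\end{cases}
$$
The first is submodular and the other two are supermodular.

Let $\mathcal F$ be a set of cost functions. A *protocol* $\xi$ for $\mathcal F$ specifies real numbers $\xi_i(f,S)$ for $i\in N$, $f\in\mathcal F$ and $S\subseteq N$, such that $\xi_i(f,S)=0$ for $i\notin S$ and $\sum_{i}\xi_i(f,S)=f(S)$. Thus, protocols are uniform and budget-balanced by definition.

A *game* consists of a finite set $R$ of resources, a function $f^r\in\mathcal F$ for each $r\in R$, and a non-empty set of strategies $\mathcal P_i\subseteq2^R$ for each player $i$. For a strategy vector $P$, let $P^r=\{i:r\in P_i\}$. The private costs and the social cost are
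$$
C_i(P)=\sum_{r\in R}\xi_i(f^r,P^r),\qquad C(P)=\sum_{r\in R}f^r(P^r),
$$
and $\mathrm{OPT}=\min_PC(P)$.

A random strategy vector $P$ is a *correlated equilibrium* if no player $i$ can lower her expected cost by a deviation that may depend on $P_i$. It then satisfies
$$
\mathbb E\,C_i(P)\le\mathbb E\,C_i(P_i',P_{-i})\qquad\text{for all }i\in N,\ P_i'\in\mathcal P_i. \tag{1}
$$
A random vector that satisfies (1) is a *coarse correlated equilibrium*. A game is *dominance solvable* if iteratively deleting strategies that are strictly dominated by other pure strategies leaves a single strategy vector. This *solution* is the only correlated equilibrium of the game.

For given $\xi$ and $\mathcal F$, each of the following quantities is the least $\rho\ge1$ with the stated property, or $\infty$ if there is none.

- The *price of anarchy* $\mathrm{PoA}$: every correlated equilibrium of every game has expected cost at most $\rho\cdot\mathrm{OPT}$.
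- The *price of stability* $\mathrm{PoS}$: every game has a correlated equilibrium of expected cost at most $\rho\cdot\mathrm{OPT}$.
- The ratio $\mathrm{DS}$: the solution of every dominance solvable game costs at most $\rho\cdot\mathrm{OPT}$.

Clearly, $\mathrm{DS}\le\mathrm{PoS}\le\mathrm{PoA}$. The prices of stability and anarchy for mixed Nash equilibria lie between $\mathrm{PoS}$ and $\mathrm{PoA}$. For stable protocols, so do those for pure Nash equilibria. We prove all lower bounds for $\mathrm{DS}$.

We describe the weighted Shapley protocols through their potential [12]. A *weight vector* is a vector $\lambda\in\mathbb R^N_{>0}$ with $\sum_i\lambda_i=1$. Let $\lambda(S)=\sum_{i\in S}\lambda_i$, set $\Phi_\lambda(f,\emptyset)=0$, and for $S\ne\emptyset$ define
$$
\Phi_\lambda(f,S)=\frac{f(S)}{\lambda(S)}+\sum_{i\in S}\frac{\lambda_i}{\lambda(S)}\,\Phi_\lambda(f,S-i). \tag{2}
$$
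The *weighted Shapley protocol* is
$$
\phi^\lambda_i(f,S)=\lambda_i\bigl(\Phi_\lambda(f,S)-\Phi_\lambda(f,S-i)\bigr).
$$
It is budget-balanced by (2). Equal weights give the *Shapley protocol* $\phi$, which charges each user her expected marginal cost in a uniformly random order.

For a protocol $\xi$ and distinct $i,j\in S$, the effect of $j$ on the share of $i$ is
$$
\Delta_{ij}(f,S)=\xi_i(f,S)-\xi_i(f,S-j).
$$

**Proposition 1** ([12, 16])**.** *A protocol for $\mathcal F$ equals $\phi^\lambda$ if and only if $\Delta_{ij}(f,S)/\lambda_i=\Delta_{ji}(f,S)/\lambda_j$ for all $f\in\mathcal F$, $S\subseteq N$ and distinct $i,j\in S$.*

*Proof.* For $\phi^\lambda$, both sides equal $\Phi_\lambda(f,S)-\Phi_\lambda(f,S-i)-\Phi_\lambda(f,S-j)+\Phi_\lambda(f,S-i-j)$. Conversely, the condition expresses every difference $\xi_i(f,S)/\lambda_i-\xi_j(f,S)/\lambda_j$ through shares on smaller sets. Together with budget-balance, it determines the protocol by induction on $|S|$. ∎

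## 3 The Efficiency of Weighted Shapley Cost Sharing

We first record the upper bounds that we need. They come from the usual potential argument.

**Proposition 2.** *Under $\phi^\lambda$, every game has a pure Nash equilibrium of cost at most $(H_n/\min_i\lambda_i)\cdot\mathrm{OPT}$. For the Shapley protocol, this factor $nH_n$ improves to $H_n$ if all costs are submodular, and to $n$ if all costs are supermodular.*

*Proof.* The second statement is proved in [13]. For the first, (2) and the monotonicity of $f$ give, by induction on $|S|$,
$$
f(S)\le\Phi_\lambda(f,S)\le\frac{H_{|S|}}{\min_i\lambda_i}\,f(S). \tag{3}
$$
Let $\Phi(P)=\sum_r\Phi_\lambda(f^r,P^r)$. A move of player $i$ changes her cost by $\lambda_i$ times the change of $\Phi$. Hence, a minimizer of $\Phi$ is a pure Nash equilibrium, and (3) bounds its cost. ∎

For coarse correlated equilibria, a finite bound survives a perturbation of the protocol.

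**Proposition 3.** *If $\phi_i(f,S)/(1+\epsilon)\le\xi_i(f,S)\le(1+\epsilon)\phi_i(f,S)$ for all $i,f,S$, then every game under $\xi$ has a coarse correlated equilibrium of expected cost at most $(1+\epsilon)^{2n}nH_n\cdot\mathrm{OPT}$.*

*Proof.* Let $\Phi$ be the potential for equal weights, and let $C_i^\phi$ be the private cost under $\phi$. Then $0\le nC_i^\phi\le\Phi$. Suppose that the players randomize independently, and that player $i$ changes her mixed strategy so that $\mathbb E\,C_i$ decreases. Then $\mathbb E\,C_i^\phi$ grows by a factor of at most $(1+\epsilon)^2$, and hence so does $\mathbb E\,\Phi$.

Let $O$ be optimal, and let $\Sigma$ be the compact convex set of distributions with $\mathbb E\,\Phi\le(1+\epsilon)^{2n}\Phi(O)$. Consider a convex combination of the inequalities (1). Its coefficients define a mixed deviation $\mu_i$ for each player with positive total coefficient. Starting from $O$, let these players switch to $\mu_i$, one at a time, as long as one of them gains by doing so. After at most $n$ switches, we reach a distribution in $\Sigma$ that satisfies the combined inequality. By the minimax theorem, some distribution in $\Sigma$ satisfies all inequalities (1). Its cost is bounded by (3). ∎

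For example, the proposition applies if each positive cost $f(S)$ is divided in proportion to $\phi_i(f,S)\bigl(1+\epsilon\,\phi_i(f,S)/f(S)\bigr)$, and all shares are zero when $f(S)=0$. In contrast, Corollary 12 will show that on arbitrary costs this protocol has $\mathrm{PoS}=\infty$ for every $\epsilon>0$.

## 4 Certificates for the Price of Stability

In this section, we fix $\mathcal F$ and $\xi$ and derive a necessary condition for $\mathrm{DS}$ to be finite.

A *walk* $W$ from $O$ to $P$ in a game is a sequence of strategy vectors $O=Q^0,Q^1,\dots,Q^L=P$ in which $Q^{\ell-1}$ and $Q^\ell$ differ in the strategy of exactly one player $i_\ell$. The moves need not be improving. For $i\in X\subseteq N$, we define the *gain*
$$
g_{i,X}(W)=\sum_{\ell:\,i_\ell=i}\Bigl(C_i(Q^{\ell-1}_X,P_{-X})-C_i(Q^{\ell}_X,P_{-X})\Bigr).
$$
This is the total amount that player $i$ saves by her own moves if the players outside $X$ have already reached the end of the walk.

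### 4.1 From Walks to Dominance Solvable Games

**Lemma 4.** *Let $\rho=\mathrm{DS}<\infty$, and let $W$ be a walk from $O$ to $P$ in a game $G$. If $g_{i,X}(W)>0$ for all $i\in X\subseteq N$, then $C(P)\le\rho\,C(O)$.*

*Proof.* We run the walk in many copies of $G$, with different starting times and speeds, and let each player choose a point in time.

Every player moves in $W$, so $L\ge2$. Let $\gamma>0$ be the smallest gain, and let $B$ bound the absolute values of all private and social costs in $G$. Fix an integer $q>n$ with
$$
(q-n)\gamma>2nLB. \tag{4}
$$
Set $Q^\ell=O$ for $\ell<0$ and $Q^\ell=P$ for $\ell>L$. For an integer $K\ge1$, the game $G_K$ contains a disjoint copy of the resources of $G$ for each pair of integers $(M,s)$ with
$$
M\in\{1,L,\dots,L^{q-1}\},\qquad -LM<s\le K.
$$
We call $M$ the *scale* of the copy. Player $j$ has one strategy for each $t\in\{0,\dots,K\}$. In copy $(M,s)$, strategy $t$ uses the resources in
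$$
Q_j^{\lfloor(t-s)/M\rfloor}.
$$
These strategies are distinct: if $\ell$ is the first step at which $j$ moves, then copy $(1,t-\ell)$ distinguishes strategy $t$ from all smaller ones.

We claim that, for $t<K$, player $i$ strictly prefers $t+1$ to $t$ whenever each other player $j$ plays a strategy $t+\delta_j$ with $\delta_j\ge0$.

The switch from $t$ to $t+1$ changes the resources of $i$ exactly in the copies $(M,t+1-\ell M)$ with $1\le\ell\le L$ and $i_\ell=i$. All these copies exist. In such a copy, player $i$ moves from $Q_i^{\ell-1}$ to $Q_i^\ell$, while player $j\ne i$ uses
$$
Q_j^{\ell+\lfloor(\delta_j-1)/M\rfloor}=\begin{cases}Q_j^{\ell-1}=Q_j^\ell&\text{if }\delta_j\le M,\\ P_j&\text{if }\delta_j>LM.\end{cases}
$$
Call the scale $M$ *good* if no $\delta_j$ lies in $(M,LM]$. These intervals are pairwise disjoint, so fewer than $n$ scales are not good. On the copies of a good scale $M$, player $i$ saves in total exactly $g_{i,X}(W)\ge\gamma$, where $X=\{i\}\cup\{j\neq i:\delta_j\le M\}$. On the copies of any other scale, she loses at most $2LB$. The claim follows from (4).

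By the claim, we can delete strategy $0$ of every player, then strategy $1$, and so on. Thus, $G_K$ is dominance solvable with solution $(K,\dots,K)$.

In the solution, the $K$ copies of each scale $M$ with $s\le K-LM$ are in state $P$. In the strategy vector $(0,\dots,0)$, the $K$ copies of scale $M$ with $s\ge1$ are in state $O$, and there are $LM$ further copies of this scale. Hence,
$$
qK\,C(P)\le\rho\Bigl(qK\,C(O)+B\sum_M LM\Bigr).
$$
Dividing by $qK$ and letting $K\to\infty$ proves the lemma. ∎

### 4.2 Duality

We call a protocol *non-degenerate* if for each player $i$ some share $\xi_i(f,S)$ is non-zero. By budget-balance, this always holds if $\mathcal F$ contains $f_{\rm con}$ or $f_{\rm lin}$. For a vector $y=(y_{i,X})_{i\in X\subseteq N}$, we write $\langle y,g(W)\rangle=\sum_{X}\sum_{i\in X}y_{i,X}\,g_{i,X}(W)$.

**Theorem 5.** *If $\xi$ is non-degenerate and $\rho=\mathrm{DS}<\infty$, then there is a vector $y\ge0$ such that*
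$$
C(P)+\langle y,g(W)\rangle\le\rho\,C(O) \tag{5}
$$
*for every game, all strategy vectors $O$ and $P$, and every walk $W$ from $O$ to $P$.*

*Proof.* Let $V$ be the set of all vectors $\bigl(C(P)-\rho C(O),\,g(W)\bigr)$ that arise from walks. Given two games, form their sum by taking the disjoint union of the resources and letting each player choose one strategy in each game. Run a walk in the first game and then a walk in the second. Initial costs, final costs and gains all add up. Thus, $V$ is closed under addition.

By Lemma 4, no vector in $V$ is positive in every coordinate. The same holds for non-negative linear combinations of vectors in $V$. Otherwise, we could perturb the coefficients to rational numbers and clear the denominators. Separating the convex cone generated by $V$ from the open positive orthant gives a non-zero vector $(y_0,y)\ge0$ with
$$
y_0\bigl(C(P)-\rho C(O)\bigr)+\langle y,g(W)\rangle\le0\qquad\text{for all walks.}
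$$

It remains to show that $y_0>0$. For each $i$, choose $f$ and $S$ with $\xi_i(f,S)\ne0$, and let the players in $S-i$ stay on a resource with cost function $f$. Let $i$ leave this resource if her share is positive, and join it otherwise. In this one-step walk, all gains of $i$ equal $|\xi_i(f,S)|$ and all other gains are zero. The sum of these $n$ walks has only positive gains, which excludes $y_0=0$. ∎

We call $y$ a *certificate*. For $i\in T\subseteq N$ and $j\ne i$, we set
$$
Y_i(T)=\sum_{X\supseteq T}y_{i,X},\qquad y_i=Y_i(\{i\}),\qquad a_{ij}=Y_i(\{i,j\}).
$$
We often apply (5) to a game with a single resource, which each player may use or not. In this game, we identify a strategy vector with the set of users.

**Lemma 6.** *Every certificate has the following properties.*

1. *For all $f\in\mathcal F$ and $i\in S\subseteq N$, we have $f(S)-\rho f(S-i)\le y_i\,\xi_i(f,S)\le\rho f(S)-f(S-i)$.*
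2. *Every closed walk $W$ satisfies $\langle y,g(W)\rangle=0$.*
3. *For all $f\in\mathcal F$, $S\subseteq N$ and distinct $i,j\in S$, we have $a_{ij}\,\Delta_{ij}(f,S)=a_{ji}\,\Delta_{ji}(f,S)$.*

*Proof.* Part 1 is (5) for the walks $S-i\to S$ and $S\to S-i$.

For part 2, repeating $W$ multiplies its gains by the number of repetitions and leaves its endpoints unchanged. Hence, (5) implies $\langle y,g(W)\rangle\le0$. The reversed walk has gains $-g(W)$, so equality holds.

For part 3, consider the closed walk
$$
S-i-j\;\to\;S-j\;\to\;S\;\to\;S-i\;\to\;S-i-j.
$$
If $X$ contains both $i$ and $j$, then $g_{i,X}=\Delta_{ij}(f,S)$ and $g_{j,X}=-\Delta_{ji}(f,S)$. All other gains vanish, and part 2 applies. ∎

## 5 General Uniform Cost Sharing

We now use certificates to compare the Shapley protocol with all other protocols.

### 5.1 Supermodular and Arbitrary Costs

**Theorem 7.** *Let $\mathcal F$ contain $f_{\rm all}$ and at least one of $f_{\rm lin}$ and $f_{\rm con}$, and let $\xi$ be a protocol for $\mathcal F$.*

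1. *If $\xi=\phi^\lambda$ on $\mathcal F$ for some weight vector $\lambda$, then $\mathrm{PoS}<\infty$. Otherwise, $\mathrm{DS}=\mathrm{PoS}=\infty$.*
2. *If $f_{\rm lin}\in\mathcal F$, then $\mathrm{DS}\ge n$. If $f_{\rm con}\in\mathcal F$, then $\mathrm{DS}\ge nH_n$. Both inequalities are strict unless $\xi$ is the Shapley protocol on $\mathcal F$.*

*Proof.* The upper bound is Proposition 2. For the remaining claims, let $\rho=\mathrm{DS}<\infty$ and let $y$ be a certificate.

Set $\lambda_i=\xi_i(f_{\rm all},N)$. Lemma 6(1) gives $y_i\lambda_i\ge1$. Thus, $y_i>0$ and $\lambda_i>0$, and $\lambda$ is a weight vector by budget-balance. For $S\ne N$, the same part of the lemma then gives $\xi_i(f_{\rm all},S)=0$.

For distinct $i$ and $j$, consider the walk $N-j\to N\to N-i$ on a resource with cost function $f_{\rm all}$. Both endpoints have cost zero. We have $g_{i,X}=\lambda_i$ for every $X\ni i$. For $X\ni j$, we have $g_{j,X}=-\lambda_j$ if $i\in X$, and $g_{j,X}=0$ otherwise. Therefore, (5) yields
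$$
y_i\lambda_i\le a_{ji}\lambda_j\le y_j\lambda_j.
$$
Exchanging $i$ and $j$ shows that both inequalities are tight. Hence, $y_j\lambda_j$ equals a constant $\kappa\ge1$, and $a_{ji}=y_j$ for all $i\ne j$. This means that
$$
y_{j,N}=\kappa/\lambda_j,\qquad y_{j,X}=0\quad\text{for }X\ne N.
$$
Lemma 6(3) now reads $\Delta_{ij}(f,S)/\lambda_i=\Delta_{ji}(f,S)/\lambda_j$ for all $f\in\mathcal F$. By Proposition 1, $\xi=\phi^\lambda$, which proves part 1.

For part 2, let the players of a set $S$ leave a resource with cost function $f\in\mathcal F$, one after the other. The sum $\langle y,g(W)\rangle$ telescopes to $\kappa\,\Phi_\lambda(f,S)$. Since $\kappa\ge1$, inequality (5) gives
$$
\Phi_\lambda(f,S)\le\rho f(S).
$$
For $f=f_{\rm lin}$ and $S=\{i\}$, we get $\rho\ge1/\lambda_i$. So $\rho\ge n$, and the inequality is strict unless all weights are equal.

For $f=f_{\rm con}$, let $Z_1,\dots,Z_n$ be independent exponential random variables with mean $1$. By memorylessness, $\mathbb E\max_{i\in S}Z_i/\lambda_i$ satisfies the recursion (2). Consequently,
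$$
\rho\ge\Phi_\lambda(f_{\rm con},N)=\int_0^\infty\Bigl(1-\prod_{i\in N}(1-e^{-\lambda_it})\Bigr)dt\ge\int_0^\infty\bigl(1-(1-e^{-t/n})^n\bigr)dt=nH_n.
$$
The second inequality is Jensen's inequality for the strictly concave function $x\mapsto\ln(1-e^{-x})$. It is strict unless all weights are equal. ∎

### 5.2 Submodular Costs

Without $f_{\rm all}$, a certificate may put weight on many sets $X$. We show that on each of these sets the constant cost function is shared by a weighted Shapley value.

**Theorem 8.** *If $f_{\rm con}\in\mathcal F$, then every protocol $\xi$ for $\mathcal F$ has $\mathrm{DS}\ge H_n$. The inequality is strict unless $\xi$ is the Shapley protocol on all of $\mathcal F$.*

*Proof.* We may assume that $\rho=\mathrm{DS}<\infty$. Let $y$ be a certificate.

*Step 1: normalizing the certificate.* Let $A_i$ consist of $i$ and all players $j$ for which $\Delta_{ij}$ is not identically zero. In every game, $C_i$ depends only on the strategies of the players in $A_i$, so $g_{i,X}=g_{i,X\cap A_i}$ for all walks. We may therefore move the weight $y_{i,X}$ to the set $X\cap A_i$, and assume that $y_{i,X}=0$ unless $X\subseteq A_i$. Then $a_{ij}>0$ implies that $\Delta_{ij}$ is not identically zero, and Lemma 6(3) gives
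$$
a_{ij}>0\ \Longrightarrow\ a_{ji}>0. \tag{6}
$$
Moreover, Lemma 6(1) for $f_{\rm con}$ and $S=\{i\}$ shows that $y_i\ge1$.

*Step 2: a potential.* Write $\xi_i(S)=\xi_i(f_{\rm con},S)$ and $\eta_i(S)=\sum_{X\ni i}y_{i,X}\,\xi_i(S\cap X)$. Consider walks that end in $\emptyset$ on a single resource with cost function $f_{\rm con}$. A step $S\to S-i$ contributes $\eta_i(S)$ to $\langle y,g(W)\rangle$, and the opposite step contributes $-\eta_i(S)$. By Lemma 6(2), applied to closed walks at $\emptyset$, all walks from $S$ to $\emptyset$ have the same total $\Psi(S)$. Together with (5), we obtain
$$
\Psi(\emptyset)=0,\qquad\Psi(S)-\Psi(S-i)=\eta_i(S),\qquad\Psi(N)\le\rho. \tag{7}
$$

Let $m_i$ and $\psi$ be the Möbius transforms defined by $\xi_i(S)=\sum_{T\subseteq S}m_i(T)$ and $\Psi(S)=\sum_{T\subseteq S}\psi(T)$. Note that $m_i(T)=0$ for $i\notin T$. We compare coefficients in the budget-balance condition, in (7), and in Lemma 6(3). For every $T\ne\emptyset$, this gives
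$$
\sum_{i\in T}m_i(T)=(-1)^{|T|-1}, \tag{8}
$$
$$
\psi(T)=Y_i(T)\,m_i(T)\qquad\text{for }i\in T, \tag{9}
$$
$$
a_{ij}\,m_i(T)=a_{ji}\,m_j(T)\qquad\text{for distinct }i,j\in T. \tag{10}
$$

*Step 3: the structure of the certificate.* We claim that
$$
a_{ji}\,Y_i(T)=a_{ij}\,Y_j(T)\qquad\text{for all }T\text{ and distinct }i,j\in T. \tag{11}
$$
This is trivial if $Y_k(T)=0$ for all $k\in T$. So let $Y_k(T)>0$ for some $k\in T$. For each $j\in T-k$, we have $a_{kj}>0$, and hence $a_{jk}>0$ by (6). By (10), all $m_j(T)$ with $j\in T$ are positive multiples of $m_k(T)$. By (8), they are non-zero. Now (9) shows that $\psi(T)\ne0$, that $Y_j(T)>0$, and that $m_j(T)=\psi(T)/Y_j(T)$ for all $j\in T$. Substituting into (10) proves (11).

Möbius inversion of (11) over the supersets of $\{i,j\}$ yields
$$
a_{ji}\,y_{i,X}=a_{ij}\,y_{j,X}\qquad\text{for all }X\text{ and distinct }i,j\in X. \tag{12}
$$
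Call $X$ *active* if $y_{i,X}>0$ for some $i\in X$. In that case, (6) and (12) show that $y_{j,X}>0$ for every $j\in X$. In particular, $a_{jk}>0$ for all distinct $j,k\in X$.

Let $X$ be active and $\emptyset\ne T\subseteq X$. Multiplying (10) and (12) shows that $y_{i,X}m_i(T)$ is the same for all $i\in T$. By (8), this common value is
$$
y_{i,X}\,m_i(T)=\frac{(-1)^{|T|-1}}{\sum_{j\in T}1/y_{j,X}}=(-1)^{|T|-1}\;\mathbb E\min_{j\in T}\,y_{j,X}Z_j, \tag{13}
$$
where $Z_1,\dots,Z_n$ are again independent exponential random variables with mean $1$.

*Step 4: the bound.* By (9), $\psi(T)$ is the sum of (13) over all active $X\supseteq T$. We sum over $T$ and use the inclusion-exclusion formula for a maximum to obtain
$$
\rho\ge\Psi(N)=\mathbb E\sum_{X\text{ active}}\max_{j\in X}\,y_{j,X}Z_j.
$$
For every $i$, the sum satisfies
$$
\sum_{X\text{ active}}\max_{j\in X}\,y_{j,X}Z_j\ \ge\ y_iZ_i+\sum_{X\text{ active},\ i\notin X}\max_{j\in X}\,y_{j,X}Z_j\ \ge\ Z_i. \tag{14}
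$$
Hence, $\rho\ge\mathbb E\max_iZ_i=H_n$.

Suppose that $\rho=H_n$. Then (14) holds with equality almost surely on the event that $Z_i$ is the largest variable, and this event has positive probability. It follows that $y_i=1$ and that every active set contains $i$. As $i$ was arbitrary, $N$ is the only active set and $a_{ij}=1$ for all $i\ne j$. By Lemma 6(3) and Proposition 1, $\xi$ is the Shapley protocol on $\mathcal F$. ∎

Combining Theorems 7 and 8 with Proposition 2, we obtain the characterization of the Shapley protocol.

**Corollary 9.** *On the classes of all submodular, all supermodular, and all cost functions, the smallest price of stability of a budget-balanced uniform protocol is $H_n$, $n$ and $nH_n$, respectively. In each case, only the Shapley protocol attains it.*

### 5.3 Resource-Aware Protocols

A *resource-aware* protocol, in the spirit of [7, 8], is given $R$ and all functions $f^r$, but not the strategy sets. It then chooses a separate budget-balanced table of shares $\xi_i^r(S)$, $i\in S\subseteq N$, for each resource $r$.

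**Corollary 10.** *Let $\beta$ be $H_n$, $n$ or $nH_n$ for submodular, supermodular or arbitrary costs, respectively, and let $1\le\rho<\beta$. Every resource-aware protocol with non-negative shares induces a dominance solvable game, with anonymous costs from the respective class, whose solution costs more than $\rho\cdot\mathrm{OPT}$.*

*Proof.* Let $\mathcal F$ be $\{f_{\rm con}\}$, $\{f_{\rm all},f_{\rm lin}\}$ or $\{f_{\rm all},f_{\rm con}\}$, respectively. The set $\Xi$ of uniform protocols for $\mathcal F$ with non-negative shares is compact in the maximum norm.

By Theorems 7 and 8, each $\xi\in\Xi$ has a dominance solvable game $G_\xi$ whose solution costs more than $\rho\cdot\mathrm{OPT}$. The deletions in $G_\xi$ rest on finitely many strict inequalities. So there is $\delta_\xi>0$ such that they remain valid if the tables of the resources are changed, independently, by at most $2\delta_\xi$. Finitely many open balls with centers $\xi$ and radii $\delta_\xi$ cover $\Xi$. Let $\delta$ be their smallest radius, and let $m$ be the largest number of resources in the corresponding games.

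Present the resource-aware protocol with sufficiently many resources for each $f\in\mathcal F$. By the pigeonhole principle, for each $f$ there are $m$ resources whose tables are within distance $\delta$ of each other. Selecting one of these tables for each $f$ defines a point of $\Xi$, which lies in one of the balls, say with center $\xi$. All the tables in question are then within $2\delta_\xi$ of $\xi$. We build $G_\xi$ on these resources and leave the others unused. ∎

## 6 Symmetric Uniform Cost Sharing

For a permutation $\pi$ of $N$, let $(\pi f)(\pi S)=f(S)$. A class $\mathcal F$ is *symmetric* if $\pi f\in\mathcal F$ for all $f\in\mathcal F$ and all $\pi$. A protocol for such a class is *symmetric* if $\xi_{\pi(i)}(\pi f,\pi S)=\xi_i(f,S)$ for all $\pi,i,f,S$. The individual cost functions need not be anonymous. For symmetric protocols, we can identify the price of stability on every symmetric class.

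**Theorem 11.** *Let $\mathcal F$ be a symmetric class that contains a non-zero function, and let $\xi$ be a symmetric protocol for $\mathcal F$.*

1. *If $\xi$ is not the Shapley protocol on $\mathcal F$, then $\mathrm{DS}=\mathrm{PoS}=\mathrm{PoA}$.*
2. *If $\xi$ is the Shapley protocol, then $\mathrm{DS}$ and $\mathrm{PoS}$ both equal the least $\rho\ge1$ such that, in every game, every minimizer of the potential costs at most $\rho\cdot\mathrm{OPT}$.*

*Proof.* By budget-balance and symmetry, $\xi$ is non-degenerate. We may assume that $\rho=\mathrm{DS}<\infty$. Let $y$ be a certificate.

For part 1, fix distinct players $i$ and $j$. By Proposition 1 and symmetry, there are $f\in\mathcal F$ and $S\supseteq\{i,j\}$ for which $d=\Delta_{ij}(f,S)$ and $d'=\Delta_{ji}(f,S)$ differ. Exchanging the names of $i$ and $j$ in $f$ exchanges $d$ and $d'$. Thus, Lemma 6(3) gives
$$
a_{ij}d=a_{ji}d'\qquad\text{and}\qquad a_{ij}d'=a_{ji}d.
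$$
Subtracting, we get $(a_{ij}+a_{ji})(d-d')=0$, so $a_{ij}=a_{ji}=0$. Hence, $y_{i,X}=0$ whenever $|X|\ge2$.

Now take any game, an optimal strategy vector $O$, and an arbitrary strategy vector $P$. For a walk from $O$ to $P$, the gain $g_{i,\{i\}}$ telescopes to $C_i(O_i,P_{-i})-C_i(P)$. So (5) becomes
$$
C(P)+\sum_{i\in N}y_i\bigl(C_i(O_i,P_{-i})-C_i(P)\bigr)\le\rho\cdot\mathrm{OPT}.
$$
If $P$ is drawn from a correlated equilibrium, the sum has non-negative expectation by (1). Therefore, $\mathrm{PoA}\le\rho$.

For part 2, renaming the players maps games to games and walks to walks. It therefore maps certificates to certificates. Averaging over all permutations, we may assume that $y_{i,X}=\nu_{|X|}$ depends only on $|X|$. Let $P$ minimize the potential $\Phi$ of a game, and let $W$ be a walk from an optimal $O$ to $P$. For each $X$, the gains telescope to
$$
\sum_{i\in X}g_{i,X}(W)=\frac1n\bigl(\Phi(O_X,P_{-X})-\Phi(P)\bigr)\ge0.
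$$
Thus, $\langle y,g(W)\rangle\ge0$, and (5) gives $C(P)\le\mathrm{DS}\cdot\mathrm{OPT}$. Since potential minimizers are equilibria and $\mathrm{DS}\le\mathrm{PoS}$, the three quantities coincide. ∎

**Corollary 12.** *On the class of all submodular cost functions, every symmetric protocol other than the Shapley protocol has $\mathrm{PoS}\ge n$. On the class of all supermodular cost functions, and on the class of all cost functions, every such protocol has $\mathrm{PoS}=\infty$.*

*Proof.* Let each player choose between a resource of her own and one common resource, all with cost function $f_{\rm con}$. It is a pure Nash equilibrium for all players to use their own resources. Hence, $\mathrm{PoA}\ge n$, and the first claim follows from Theorem 11.

For the second claim, note that $\phi_i^\lambda(f_{\rm all},N)=\lambda_i$. So the Shapley protocol is the only symmetric weighted Shapley protocol on these classes, and Theorem 7 applies. ∎
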